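# Degree normalization and universal consistency of kernel rules for infinite dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel (Nadaraya–Watson) rule is consistent for every distribution in finite dimension, and it is known to lose this property in function spaces. This article determines when weighting the sample by its graph degrees restores the property. No power of the degree does so, even if an oracle chooses the power and the bandwidth. Repeating the symmetric normalization of the kernel matrix does: it gives a Gaussian kernel rule that is strongly consistent for every distribution on every separable metric space. The number of repetitions has a sharp threshold. When kernel neighborhoods hold a fraction $1/m$ of the sample, $\log_2\log m-O(1)$ rounds are necessary and sufficient in Hilbert space, whereas order $\log m$ rounds are necessary and sufficient for general bounded metrics.

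## 1 Introduction

A kernel rule predicts the label of a point by averaging the training labels with weights that decrease with distance. In $\mathbb R^p$, such rules are *universally consistent*: with a suitable bandwidth, they converge to the regression function whatever the law of the data (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980). As for nearest neighbors (Stone, 1977), the proof uses a covering argument to limit the total influence of a training point. The resulting constant grows exponentially with $p$.

In infinite dimension the conclusion itself fails. Averages over small balls need not recover a measurable function, even under a Gaussian measure (Preiss, 1981). The moving window rule (Abraham et al., 2006) and the nearest neighbor rule (Cérou and Guyader, 2006) can therefore be inconsistent. Later consistency theorems for these rules assume continuity of the regression function or a differentiation property (Ferraty and Vieu, 2006; Forzani et al., 2012; Györfi et al., 2026). Universal consistency in all separable metric spaces was obtained by Hanneke et al. (2021) and Györfi and Weiss (2021), but with rules that replace smoothing by a partition around prototypes. This leaves open whether kernel smoothing can itself be repaired, and how much correction it needs.

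Our starting point is an observation of Mai and Couillet (2017) on semi-supervised learning for large dimensional Gaussian mixtures. When distances concentrate, the leading variations of the kernel come from individual points rather than from pairs. They bias the scores toward classes of small variance, and the normalization by degrees decides whether this bias survives. If each vote is multiplied by the degree to the power $\alpha$, the bias is proportional to $1+\alpha$, which singles out $\alpha=-1$. We use this idea in both directions. Planting such a bias at infinitely many scales yields counterexamples, and measuring how fast normalization removes it yields a consistency theorem.

The normalization that succeeds is a known one. Iterating $W\mapsto D^{-1/2}WD^{-1/2}$ is the symmetric form of the algorithm of Sinkhorn (1964), studied by Zass and Shashua (2005) and Knight et al. (2014). Its doubly stochastic limit was proposed for image filters by Milanfar (2013). Landa et al. (2021) proved that this limit removes the bias caused by large dimensional heteroskedastic noise. To our knowledge, no distribution-free consistency result was available for it. Our findings are the following.

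- In Hilbert space, *no monotone function of the degree* gives a universally consistent Gaussian kernel rule. One noiseless distribution defeats all exponents $\alpha$, including $0$ and $-1$, at all bandwidths up to $1$. Any bounded number of symmetric normalizations fails as well.
- With a growing number of normalizations and an explicit bandwidth, the rule is *strongly consistent for every distribution on every separable metric space*.
- The required number of rounds is determined *up to an additive constant* in Hilbert space and up to a constant factor for general metrics. The second threshold is exponentially larger than the first.
- On data of finite covering dimension, the normalized rule attains the minimax rate for Lipschitz regression up to a logarithmic factor.

*Notations:* For $a\in\mathbb R^n$, we write $\langle a\rangle=\frac1n\sum_i a_i$. Products, powers and logarithms of vectors are entrywise. The fraction of indices $i\le n$ with a given property is ${\rm frac}\{\cdot\}$. The vector of ones is $1_n$, $\|\cdot\|$ is the operator norm for matrices, and $\log$ is the natural logarithm.

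## 2 The normalization framework

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ belong to $\mathcal X\times[0,1]$, where $(\mathcal X,\rho)$ is a metric space. For a bandwidth $h>0$, define
$$K(x,x')=e^{-\rho(x,x')^2/h},\qquad K_{ij}=K(X_i,X_j),\qquad W=\tfrac1n\{K_{ij}\}_{i,j=1}^n,\qquad d=W1_n .$$
The degree $d_i\in[1/n,1]$ is the fraction of the sample in the kernel neighborhood of $X_i$. Given positive weights $u\in\mathbb R^n$, the *weighted kernel rule* is
$$\hat\eta(x)=\frac{\sum_j K(x,X_j)u_jY_j}{\sum_jK(x,X_j)u_j}.\tag{1}$$
For binary labels, it predicts $1$ when $\hat\eta(x)>1/2$. The choice $u=1_n$ is the classical rule. The choice $u=d^\alpha$ gives the degree normalizations of Coifman and Lafon (2006) and Mai and Couillet (2017).

The *$t$-round rule* uses $u=u^{(t)}$, where
$$u^{(0)}=1_n,\qquad u^{(t+1)}=\sqrt{u^{(t)}/(Wu^{(t)})}.\tag{2}$$
Each round costs one matrix-vector product and does not use the labels. Set
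$$A_t={\rm diag}(u^{(t)})\,W\,{\rm diag}(u^{(t)}),\qquad r^{(t)}=A_t1_n .$$
Then $u^{(t+1)}=u^{(t)}/\sqrt{r^{(t)}}$, so $A_{t+1}$ is the symmetric normalization of $A_t$ by its own degrees. In particular, $t=0$ and $t=1$ correspond to $\alpha=0$ and $\alpha=-1/2$.

## 3 Model and Theoretical Results

### 3.1 Model and Assumptions

**Assumption 1 (Data).** The space $(\mathcal X,\rho)$ is separable, and the $(X_i,Y_i)$ are independent copies of a Borel random pair $(X,Y)\in\mathcal X\times[0,1]$.

Let $\mu$ be the law of $X$ and $\eta(x)=\mathbb E[Y\mid X=x]$. A rule is *strongly consistent* if $\int|\hat\eta-\eta|\,d\mu\to0$ almost surely. For binary labels, this implies that its classification error tends almost surely to the Bayes error.

The mass of small balls may vanish arbitrarily fast, so we choose the bandwidth from the data. Let $\mathcal H_n=\{1,2^{-1},\dots,2^{-n}\}$.

**Assumption 2 (Bandwidth).** The numbers of rounds $t_n$ and the numbers $m_n\in(1,n^{1/5}]$ are deterministic, and $m_n\to\infty$. The bandwidth is
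$$\hat h_n=\min\big\{h\in\mathcal H_n:\ {\rm frac}\{d_i<1/m_n\}\le h\big\},\tag{3}$$
where the degrees are computed with bandwidth $h$.

The value $h=1$ always qualifies. Thus (3) shrinks the kernel for as long as nearly all neighborhoods retain a fraction $1/m_n$ of the sample.

### 3.2 Main Theoretical Results

An idealized computation suggests what to expect. For mutually orthogonal points, squared distances are sums of squared norms. Ignoring the diagonal, the kernel then factorizes as $K_{ij}=\varphi_i\varphi_j$. Points with large $\varphi_j$ are *hubs* (Radovanović et al., 2010): they dominate every vote, although they may be very rare. With $u=d^\alpha$, the vote of $X_j$ is proportional to $\varphi_j^{1+\alpha}$, which is the multiplicative form of the bias found by Mai and Couillet. With (2), it is proportional to $\varphi_j^{2^{-t}}$. If $\varphi$ varies by a factor $m$, the remaining bias is bounded exactly when $t\ge\log_2\log m-O(1)$.

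This computation offers two remedies, namely $\alpha=-1$ and a growing $t$. Our first result rules out the first one.

**Theorem 1.** *Let $\delta\in(0,1)$, let $T\in\mathbb N$, and let $\mathcal N\subset\mathbb N$ be infinite. Consider either of the following families of weights:*

*(a) $u_i=\psi(d_i)$, for any positive monotone function $\psi$;*

*(b) $u=u^{(t)}$, for any $t\le T$.*

*There are a law of $(X,Y)$ and a sequence $n_k\to\infty$ in $\mathcal N$ with the following properties. The variable $X$ lies in a compact subset of $\ell^2$, and $Y\in\{0,1\}$ is a function of $X$. Almost surely, for all large $k$, the rule (1) with $n=n_k$ has classification error at least $1-\delta$, simultaneously for all $h\in(0,1]$ and all weights in the family.*

The second remedy works far beyond factorized kernels. Every $A_t$ has norm at most one, so a small set of points cannot carry much of its mass. However, the rule divides row $i$ by $r_i^{(t)}$, and hubs can regain their influence if these row sums are small. We measure this by
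$$\ell_t=\langle\log(1/r^{(t)})\rangle .$$

**Proposition 2.** *For every sample, every $h>0$ and every $t\ge0$:*

*(i) $0\le\ell_t\le\min\{\log n,\,4\ell_0\}/(t+1)$.*

*(ii) If $W$ is positive semidefinite, then $\ell_t\le2^{-t}\log n$. Moreover, there is a vector $w\ge0$ with $\langle w\rangle\le4$ such that*
$$\log(1/r^{(t)}_i)\le2^{1-t}\log(1/d_i)+w_i\qquad(1\le i\le n).\tag{4}$$

The Gaussian kernel is positive semidefinite on a Hilbert space (Schoenberg, 1938). The halving seen in the idealized computation therefore holds for every configuration of points there. This leads to the main result.

**Theorem 3.** *Under Assumptions 1–2, consider the $t_n$-round rule.*

*(i) It is strongly consistent for every law on every separable Hilbert space if and only if*
$$\liminf_{n\to\infty}\,(t_n-\log_2\log m_n)>-\infty .$$

*(ii) It is strongly consistent for every law on every bounded separable metric space if and only if*
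$$\liminf_{n\to\infty}\ t_n/\log m_n>0 .$$
*If $\log n=O(\log m_n)$, the word "bounded" may be deleted.*

*When either condition fails, then for each $\delta\in(0,1)$ there is a compactly supported law on a space of the corresponding kind, with Bayes error zero, for which the classification error has limit superior at least $1-\delta$ almost surely.*

**Corollary 4.** *With $m_n=n^{1/5}$ and $t_n=\lceil\log n\rceil$, the rule (1)–(3) is strongly consistent for every law on every separable metric space. In Hilbert space, $t_n=\lceil\log_2\log n\rceil$ suffices.*

The proofs are given in the appendices.

## 4 Consequences

### 4.1 Arbitrary bandwidths

The thresholds of Theorem 3 depend on the neighborhood size. If the bandwidth is left free, the answer is simpler: *some data-driven bandwidth in $(0,1]$ makes the $t_n$-round rule strongly consistent for all laws on $\ell^2$ if and only if $t_n\to\infty$.* For sufficiency, apply Theorem 3 with $m_n=\min\{2+t_n,n^{1/5}\}$. For necessity, apply Theorem 1(b) to an infinite set of the form $\{n:t_n\le T\}$.

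### 4.2 Choice of the kernel

For $0<q\le2$, the function $\rho^{q/2}$ is a metric with the same Borel sets as $\rho$. Corollary 4 therefore covers all kernels $e^{-\rho^q/h}$, including the Laplace kernel. Likewise, replacing $\rho$ by $\min\{\rho,1\}$ makes Theorem 3(ii) applicable to any separable space and any $m_n$.

The sufficiency proof in Theorem 3(i) uses the Hilbert structure only through positive semidefiniteness. The smaller number of rounds thus also suffices, for instance, for the Laplace kernel on a separable $L^1$ space.

### 4.3 Speed of symmetric scaling

Since $\langle r^{(t)}\rangle\le1$, Proposition 2(ii) gives, for positive semidefinite $W$,
$$\big\langle r^{(t)}-1-\log r^{(t)}\big\rangle\le\ell_t\le2^{-t}\log n .\tag{5}$$
Knight et al. (2014) obtained an asymptotic linear rate for this iteration, and Feydy et al. (2019) reported that a few rounds are enough in practice. The bound (5) holds from the first round and does not depend on the bandwidth or the dimension.

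## 5 Parameter Choice in Finite Dimension

The bandwidth (3) is designed for arbitrary distributions. On regular problems the bandwidth can be tuned, and normalization then costs at most a logarithmic factor.

**Proposition 5.** *Let Assumption 1 hold, and fix $n\ge3$ and $h>0$. Suppose that the support of $\mu$ is partitioned into $N$ Borel sets of diameter at most $\sqrt{h/\log n}$. Let $t\ge6n\log n$, or only $t\ge\log_2(6n\log n)$ if $\mathcal X$ is a Hilbert space. Then, for every $L$-Lipschitz $g:\mathcal X\to[0,1]$, the $t$-round rule satisfies*
$$\mathbb E\int|\hat\eta-\eta|\,d\mu\le C\Big(\int|\eta-g|\,d\mu+L\sqrt{h\log n}+\sqrt{N/n}\Big),$$
*where $C$ is an absolute constant.*

Suppose that $\eta$ is Lipschitz and that the support has covering numbers $O(\epsilon^{-p})$. Optimizing $h$ gives the rate $((\log n)^p/n)^{1/(p+2)}$, whereas the minimax rate on $[0,1]^p$ is $n^{-1/(p+2)}$ (Stone, 1982). The constant in front of the approximation error $\int|\eta-g|\,d\mu$ does not depend on $p$.

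## 6 Concluding Remarks

Kernel rules fail in infinite dimension because rare points can receive most of the weight. Correcting each point by its degree is not enough, since a hub may have a lower degree than the points that it dominates. Iterating the correction removes the obstruction entirely, and positive semidefiniteness makes the iteration exponentially faster.

We have treated only bounded responses, and the exponent $1/5$ in Assumption 2 is not optimized. We also do not know whether Theorem 3(ii) holds for untruncated unbounded metrics when $m_n$ grows more slowly than every power of $n$.

## Appendix A. Preliminaries

We omit the index $t$ when it is fixed, and a prime denotes the next round. Let $Q={\rm diag}(r)^{-1}A$. This matrix is stochastic, and $\hat\eta(X_i)=\sum_jQ_{ij}Y_j$.

**Lemma 6.** *For every $t\ge0$:*

*(a) $\|A\|\le1$. Hence $\langle r^2\rangle\le1$, $\langle r\rangle\le1$ and $u_i\le\sqrt n$.*

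*(b) $\frac1n\sum_iu_i^2K(z,X_i)^4\le1$ for every $z\in\mathcal X$.*

*(c) $\langle u^2d^4\rangle\le1$.*

*Proof.* The entries of $A_0$ lie in $(0,1/n]$, so $\|A_0\|\le1$. The matrix $A'$ is symmetric and similar to $Q$, so its norm is one. The rest of (a) follows from $r=A1_n$ and $A_{ii}=u_i^2/n$.

For (b), let $k_i=K(z,X_i)$. Since $\rho(X_i,X_j)^2\le2\rho(z,X_i)^2+2\rho(z,X_j)^2$, we have $K_{ij}\ge k_i^2k_j^2$. With $a=uk^2$, this gives
$$\langle u^2k^4\rangle^2\le\tfrac1na^{\sf T}Aa\le\langle a^2\rangle=\langle u^2k^4\rangle .$$

For (c), average (b) over $z=X_1,\dots,X_n$ and apply Jensen's inequality. ∎

## Appendix B. Proof of Proposition 2

**Item (i).** Jensen's inequality and $\langle r\rangle\le1$ give $\ell_t\ge0$. By convexity of $x\mapsto x^{-1/2}$,
$$r_i'=\sqrt{r_i}\sum_jQ_{ij}r_j^{-1/2}\ge\sqrt{r_i}\,(Qr)_i^{-1/2}=r_i\,(Ar)_i^{-1/2}.$$
Since $\langle Ar\rangle=\langle r^2\rangle\le1$, it follows that $\ell_{t+1}\le\ell_t+\frac12\log\langle Ar\rangle\le\ell_t$. The relation $u'=u/\sqrt r$ then yields
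$$(t+1)\ell_t\le\ell_0+\dots+\ell_t=\big\langle\log (u^{(t+1)})^2\big\rangle .$$
The right side is at most $\log n$ by Lemma 6(a). By Lemma 6(c) and Jensen's inequality, it is also at most $4\langle\log(1/d)\rangle=4\ell_0$.

**Item (ii).** The function $a\mapsto\frac12(e^a)^{\sf T}We^a-\sum_ia_i$ is coercive on $\mathbb R^n$. Let $s=e^a$ at a minimizer. Stationarity says that $P={\rm diag}(s)W{\rm diag}(s)$ is doubly stochastic. Since $P$ is positive semidefinite and $P1_n=1_n$,
$$P\succeq\tfrac1n1_n1_n^{\sf T}.\tag{6}$$
The diagonal entries $P_{ii}=s_i^2/n$ thus lie in $[1/n,1]$, so $1\le s_i\le\sqrt n$. Also $1=s_i(Ws)_i\ge s_id_i$, so $s_i\le1/d_i$.

Let $v_t=u^{(t)}/s$. Then $r^{(t)}=v_t\,Pv_t$, and (6) gives
$$\langle Pv_t\rangle^2=\langle v_t\rangle^2\le\tfrac1nv_t^{\sf T}Pv_t=\langle r^{(t)}\rangle\le1.\tag{7}$$
The recursion becomes $v_{t+1}^2=v_t^2/r^{(t)}=v_t/Pv_t$, with $v_0=1/s$. Taking logarithms and iterating,
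$$\log\frac1{r^{(t)}}=2\log v_{t+1}+2\log\frac1{v_t}=2^{1-t}\log s+2\log v_{t+1}+2\sum_{j<t}2^{j-t}\log Pv_j .$$
By (7) and Jensen's inequality, all terms but the first have nonpositive average. Hence $\ell_t\le2^{-t}\log n$. Using $\log x\le x$ instead gives (4), with $w=2v_{t+1}+2\sum_{j<t}2^{j-t}Pv_j$. By (7), $\langle w\rangle\le4$. ∎

## Appendix C. Proof of sufficiency in Theorem 3

We first control the error at the sample points and then transfer the bound to new points. All limits are almost sure. Unless stated otherwise, $h=\hat h_n$ and $t=t_n$.

### C.1 Step 1: Bandwidth and row sums

Fix $h=2^{-j}$. By separability, finitely many balls of radius $\sqrt h$, each of positive mass, cover a set of mass at least $1-h/2$. A sample point in such a ball has degree at least $e^{-4}$ times the empirical mass of the ball, which eventually exceeds $1/m_n$. So $h$ eventually qualifies in (3). This proves that
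$$\hat h_n\to0\qquad\text{and}\qquad{\rm frac}\{d_i<1/m_n\}\le\hat h_n\to0.$$

By Lemma 6(c), ${\rm frac}\{u_i^2d_i^4>\log n\}\le1/\log n$. Since $m_n\le n^{1/5}$, we obtain
$${\rm frac}\{u_i>\gamma_n\sqrt n\}\to0,\qquad\gamma_n=n^{-1/10}\sqrt{\log n}.\tag{8}$$

We next claim that
$$\lim_{\theta\downarrow0}\ \limsup_n\ {\rm frac}\{r_i<\theta\}=0.\tag{9}$$
In case (i), $2^{1-t_n}\log m_n$ is bounded by a constant $C_0$. For small $\theta$, (4) and Markov's inequality bound the fraction by $\hat h_n+4/(\log(1/\theta)-C_0)$.

In case (ii), the positive part of $\log r$ has average at most $\langle r\rangle\le1$. The fraction is therefore at most $(\ell_t+1)/\log(1/\theta)$, and it suffices to bound $\ell_t$. If $\log n=O(\log m_n)$, Proposition 2(i) does so directly. If $\rho\le R$, then $\log(1/d_i)\le R^2/\hat h_n$ for all $i$. Hence (3) gives $\ell_0\le\log m_n+R^2$, and Proposition 2(i) applies again.

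### C.2 Step 2: Bias at the sample points

Let $b_i=\sum_jA_{ij}|\eta(X_j)-\eta(X_i)|$. We show that $\langle b\rangle\to0$. The argument rests on the concentration of $A$ on close pairs, a counterpart for finite $t$ of a known property of entropic transport plans (Bernton et al., 2022).

Fix $\epsilon>0$. Bounded Lipschitz functions are dense in $L^2(\mu)$, so there is an $L$-Lipschitz $g:\mathcal X\to[0,1]$ with $\int(\eta-g)^2d\mu\le\epsilon^2$. Choose $\varrho>0$ with $3\varrho L\le\epsilon$, and a union $E$ of $N$ balls of radius $\varrho$ with $\mu(E^c)\le\epsilon^2$. We identify functions with their vectors of values on the sample.

Replacing $\eta$ by $g$ changes $\langle b\rangle$ by at most $2\langle r|\eta-g|\rangle\le2\langle(\eta-g)^2\rangle^{1/2}$. In the remaining sum $\frac1n\sum_{i,j}A_{ij}|g(X_i)-g(X_j)|$, we distinguish three kinds of pairs.

- Pairs at distance at most $3\varrho$ contribute at most $\epsilon\langle r\rangle\le\epsilon$.
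- Pairs with a point outside $E$ contribute at most $2\langle r1_{E^c}\rangle\le2\langle1_{E^c}\rangle^{1/2}$.
- The other pairs contribute at most $e^{-9\varrho^2/h}\langle u1_E\rangle^2$. Lemma 6(b), applied at the centers of the balls, gives $\langle u^21_E\rangle\le Ne^{4\varrho^2/h}$. This contribution is thus at most $Ne^{-5\varrho^2/h}\to0$.

The strong law of large numbers yields $\limsup\langle b\rangle\le5\epsilon$. Hence $\langle b\rangle\to0$.

### C.3 Step 3: Noise at the sample points

Let $\xi_j=Y_j-\eta(X_j)$, and condition on $X_1,\dots,X_n$, which determine $Q$. Hoeffding's inequality gives
$$\mathbb P\Big(|(Q\xi)_i|^2>2\log n\cdot\max_jQ_{ij}\Big)\le2n^{-4}.$$
By the Borel–Cantelli lemma, eventually none of these $n$ events occurs.

Call $i$ *good* if $r_i\ge\theta$ and $u_i\le\gamma_n\sqrt n$. For such $i$, we have $Q_{ij}\le u_iu_j/(nr_i)\le\gamma_n/\theta$, and so
$$|\hat\eta(X_i)-\eta(X_i)|\le b_i/\theta+\sqrt{2\gamma_n\log n/\theta}.$$
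The error is at most one at the other indices. By (8), (9) and Step 2,
$$\langle|\hat\eta-\eta|\rangle\to0.\tag{10}$$

### C.4 Step 4: New points

We combine Maurey's sampling argument (Pisier, 1981) with a compression bound (Littlestone and Warmuth, 1986). Let $M=\lceil n/\log^2n\rceil$. For $J\in\{1,\dots,n\}^M$ and $h\in\mathcal H_n$, define
$$S_J(x)=\sum_{l=1}^MK(x,X_{J_l}),\qquad\eta_J(x)=\frac{1}{S_J(x)}\sum_{l=1}^MK(x,X_{J_l})Y_{J_l},$$
$$e_J=\min\{1,S_J^{-1/2}\},\qquad L_J=|\eta_J-\eta|+e_J\in[0,2].$$
For fixed $(J,h)$, the function $L_J$ is independent of the sample points not listed in $J$, of which there are at least $n-M$. There are $(n+1)n^M=e^{o(n)}$ pairs $(J,h)$. Hoeffding's inequality, a union bound and the Borel–Cantelli lemma therefore give
$$\max_{J,h}\Big|\int L_J\,d\mu-\langle L_J\rangle\Big|\to0.\tag{11}$$

Now fix the sample and $h=\hat h_n$. Draw the $J_l$ independently, with probabilities proportional to $u$. Set $S=\mathbb E_JS_J$ and $e=\min\{1,S^{-1/2}\}$.

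At each $x$, both $S_J-S$ and $S_J(\eta_J-\hat\eta)$ are centered sums of independent terms. Both have variance at most $S$, because $K^2\le K$. In particular, $\mathbb P_J(S_J<S/2)\le2S^{-1/2}$. Splitting on this event gives
$$\mathbb E_J|\eta_J-\hat\eta|\le4e,\qquad\mathbb E_Je_J\le4e .$$
Also $\mathbb P_J(S_J\le2S)\ge1/2$, so $e\le3\,\mathbb E_Je_J$. Consequently, at every $x$,
$$|\hat\eta-\eta|\le12\,\mathbb E_JL_J,\qquad\mathbb E_JL_J\le|\hat\eta-\eta|+8e .$$
Together with (11), these inequalities imply
$$\int|\hat\eta-\eta|\,d\mu\le12\langle|\hat\eta-\eta|\rangle+96\langle e\rangle+o(1).$$
For good $i$, we have $S(X_i)=Mr_i/(u_i\langle u\rangle)\ge M\theta/(n\gamma_n)\to\infty$. Thus $\langle e\rangle\to0$ by (8) and (9), and (10) concludes the proof. ∎

## Appendix D. Proof of Theorem 1 and of necessity in Theorem 3

Placing rare central points at infinitely many scales is a classical device, found in the example of Preiss presented by Cérou and Guyader (2006). The additional task here is to choose the geometry so that these points survive normalization.

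### D.1 Step 1: The spaces

We use three matrices, whose rows and columns are indexed by *types* $a=0,1,\dots$:
$$\Delta^{\rm I}=\begin{pmatrix}14&13&9\\13&10&10\\9&10&2\end{pmatrix},\qquad\Delta^{\rm II}=\begin{pmatrix}4&3\\3&2\end{pmatrix},\qquad\Delta^{\rm III}=\begin{pmatrix}4&3\\3&4\end{pmatrix}.$$
A *symbol* of level $l$ is a pair $(a,i)$, where $a$ is a type and $i\in\{1,\dots,N_l\}$. The squared distance between two distinct symbols of types $a$ and $b$ is $\Delta_{ab}$.

In case III, this defines a metric because all nonzero distances lie in $[\sqrt3,2]$. In cases I and II, the distances are realized by the points $z_ae_0+\sqrt{y_a}\,e_{a,i}$, where $e_0$ and the $e_{a,i}$ are orthonormal. In case I, take $z=(0,1,-1)$ and $y=(7,5,1)$. In case II, take $z=0$ and $y=(2,1)$.

Let $\mathcal X$ be the set of sequences with one symbol at each level $l\ge1$. Let $\rho^2$ be the sum over $l$ of $\sigma_l$ times the squared distance at level $l$, where the $\sigma_l>0$ are summable. This space is compact, and in cases I and II it embeds isometrically in $\ell^2$.

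Under $\mu$, the levels are independent. At level $l$, each nonzero type has probability $\varepsilon_l=\delta2^{-l-2}$, and the index $i$ is uniform and independent of the type. Set $Y=0$ if all the types of $X$ are $0$, and $Y=1$ otherwise. Then $\mathbb P(Y=0)\ge1-\delta/2$.

### D.2 Step 2: Analysis of one level

Fix a level $l$, and write
$$\varepsilon=\varepsilon_l,\qquad\beta=\sigma_l/h,\qquad\vartheta=\vartheta_l=14\sum_{k>l}\sigma_k/\sigma_l .$$
A *cell* $c$ is a value of the first $l-1$ symbols, and $n_c$ is its number of sample points. Let $\kappa(c,c')$ be the factor of the kernel that comes from these symbols. For two points in cells $c,c'$, with types $a,b$ at level $l$,
$$e^{-\beta(\Delta_{ab}+\vartheta)}\le\frac{K}{\kappa(c,c')}\le\begin{cases}e^{-\beta\Delta_{ab}}&\text{if their symbols at level $l$ differ,}\\1&\text{otherwise.}\end{cases}\tag{12}$$
In this step, types and symbols always refer to level $l$. Let $R_l$ be the event that every cell $c$ contains at least $1+\varepsilon n_c/2$ sample points of each type. Define
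$$B_l(t)=\begin{cases}2^{t+2}\log(12/\varepsilon_l)&\text{in cases I and II,}\\2(t+1)\log(12/\varepsilon_l)&\text{in case III.}\end{cases}$$

**Lemma 7.** *Suppose that $R_l$ holds, that $\vartheta\le2^{-t-2}$, and that $\beta\ge B_l(t)$. Let $x$ have type $0$. Suppose that each of $x,X_1,\dots,X_n$ shares its symbol with at most $\zeta n_c$ other sample points in each cell $c$, where $\zeta\le e^{-14\beta}$ in cases I and II and $\zeta=0$ in case III. Let $u$ be any positive monotone function of $d$ in case I, and let $u=u^{(t)}$ in cases II and III. Then $\hat\eta(x)>1/2$.*

*Proof.* Let $V_b(c)$ be the sum of $K(x,X_j)u_j$ over the sample points of type $b$ in cell $c$. Points of nonzero type have label $1$. It therefore suffices to find, in each cell, a type $b\ne0$ with $V_b(c)>V_0(c)$. In all three cases, $\Delta_{00}\le14$ and $\Delta_{0b}\le\Delta_{00}-1$ for $b\neq0$. So (12) gives
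$$\frac{V_0(c)}{V_b(c)}\le\frac4\varepsilon\,e^{-\beta(1-\vartheta)}\ \frac{\max\{u_j:\text{type $0$, cell $c$}\}}{\min\{u_j:\text{type $b$, cell $c$}\}}.\tag{13}$$

*Case I.* Let $Z(c)=\sum_{c'}\kappa(c,c')n_{c'}$ and $\Delta_a^*=\min_b\Delta_{ab}$. For $X_i$ of type $a$ in cell $c$, (12) gives
$$\tfrac\varepsilon2Z(c)e^{-\beta(\Delta_a^*+\vartheta)}\le nd_i-1\le2Z(c)e^{-\beta\Delta_a^*}.$$
Here $\Delta^*=(9,10,2)$, and $(4/\varepsilon)e^{-\beta(1-\vartheta)}<1$. Within a cell, all degrees of type $1$ are thus below all degrees of type $0$, which are below all degrees of type $2$. The last ratio in (13) is therefore at most one, for $b=2$ if $\psi$ is nondecreasing and for $b=1$ if $\psi$ is nonincreasing. This settles case I.

*A recursion for cases II and III.* At a given round, let $\lambda\ge1$ be the largest ratio between two weights in a common cell. Suppose that, for all $i,j$ in a common cell and every cell $c'$,
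$$\sum_{k\in c',\,k\ne i}K_{ik}u_k\le G\sum_{k\in c'}K_{jk}u_k .\tag{14}$$
Then $(Wu)_i\le u_i/n+G(Wu)_j$. Since $(Wu)_j/u_j\ge1/n$, the update (2) gives
$$\Big(\frac{u_j'}{u_i'}\Big)^2=\frac{(Wu)_i/u_i}{(Wu)_j/u_j}\le1+G\lambda,\qquad\text{so that}\qquad\lambda'^2\le1+G\lambda .\tag{15}$$

*Case II.* The two rows of $\Delta^{\rm II}$ differ by one in each entry. Treating separately the points that share the symbol of $X_i$, we obtain (14) with $G=e^{\beta(1+\vartheta)}+\zeta\lambda e^{5\beta}$. Put $\Lambda=3e^{\beta(1+\vartheta)}$. If $\lambda\le\Lambda$, then $\zeta\lambda e^{5\beta}\le1$, and (15) gives $\lambda'^2\le\Lambda\lambda$. By induction, $\lambda\le\Lambda^{1-2^{-t}}$ at round $t$. The ratio (13) is then at most
$$(12/\varepsilon)\,e^{-\beta(2^{-t}-2\vartheta)}\le(12/\varepsilon)\,e^{-2^{-t-1}\beta}<1 .$$

*Case III.* All entries of $\Delta^{\rm III}$ are at least $3$, and each row contains a $3$. Keeping on the right of (14) only the points whose type differs from that of $X_j$, we may take $G=(2/\varepsilon)e^{\beta\vartheta}\lambda$. By (15), $\lambda\le(3e^{\beta\vartheta}/\varepsilon)^{t/2}$ at round $t$. Since $\vartheta(1+t/2)\le1/4$, the ratio (13) is at most $(4/\varepsilon)^{1+t/2}e^{-3\beta/4}<1$. ∎

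### D.3 Step 3: Choice of the parameters

In both constructions, we choose an increasing sequence of sample sizes $n_k$, and after $n_k$ we choose $N_k\ge2^kn_k^2/\delta$. With probability at least $1-2^{-k}$, the first $n_k$ sample points then have distinct symbols at level $k$. Let $F_k$ be the set of points with label $0$ whose symbol at level $k$ does not occur in that sample. It satisfies
$$\mu(F_k)\ge1-\delta/2-n_k/N_k\ge1-\delta .$$
By the Borel–Cantelli lemma, it suffices to show that all of $F_k$ is misclassified with probability at least $1-2^{1-k}$.

**Proof of Theorem 1.** Use case I for family (a) and case II for family (b). Take $\sigma_l=B_1(T)q^{l-1}$, with $q>0$ so small that $\vartheta_l\le2^{-T-2}$. The numbers $h_l=\sigma_l/B_l(T)$ decrease from $h_1=1$ to $0$.

Given $N_1,\dots,N_{k-1}$, choose $n_k\in\mathcal N$ so large that the following holds with probability at least $1-2^{-k}$: the events $R_1,\dots,R_k$ occur, and for each $l<k$, no symbol of level $l$ occupies more than a fraction $2/N_l$ of any cell of that level. These conditions do not involve $N_k$, and the law of large numbers makes the choice possible. Then choose $N_k$ as above, with in addition $N_k\ge2\exp(14\sigma_k/h_{k+1})$.

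For $h\in(0,1]$, let $l\le k$ be the largest index with $h\le h_l$. Then $\beta\ge B_l(T)$. If $l<k$, we have $h>h_{l+1}$, and we may take $\zeta=2/N_l\le e^{-14\beta}$. If $l=k$, we may take $\zeta=0$. In either case, Lemma 7 applies to every $x\in F_k$ and every member of the family. ∎

**Proof of necessity in Theorem 3.** Use case II for item (i) and case III for item (ii). If the stated condition fails, then for each fixed $k$,
$$\liminf_n\ B_k(t_n)/\log m_n=0 .$$
Set $\sigma_1=1$. Given $\sigma_1,\dots,\sigma_k$ and $N_1,\dots,N_{k-1}$, let $p_k$ be half the smallest probability of a cell of level $k$. Choose $n=n_k$ large, so that
$$B_k(t_n)\le\tfrac1{10}\log(p_km_n),\qquad h^*:=\frac{5\sigma_k}{\log(p_km_n)}\in[2^{-n},1],$$
and so that, with probability at least $1-2^{-k}$, the event $R_k$ occurs and every cell has $n_c\ge p_kn$. Then set $\sigma_{k+1}=2^{-t_n}\sigma_k/112$. The complete sequence satisfies $\vartheta_k\le28\sigma_{k+1}/\sigma_k=2^{-t_n-2}$.

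For $h\ge h^*$, (12) gives $d_i\ge p_ke^{-5\sigma_k/h}\ge1/m_n$ for all $i$. Therefore $\hat h_n\le2h^*$, and $\beta=\sigma_k/\hat h_n\ge B_k(t_n)$. Lemma 7, at level $k$ with $\zeta=0$, applies to every $x\in F_k$. ∎

## Appendix E. Proof of Proposition 5

By Proposition 2, $\sum_i(r_i-1-\log r_i)\le n\ell_t\le1/6$, so every $r_i$ lies in $[1/2,2]$. The column sums of $Q$ are then at most $4$. Also $u_i=r_i/(Wu)_i\ge1/(2\sqrt n)$.

Let $q_j(x)$ be the coefficient of $Y_j$ in (1). Say that $j$ is *near* $x$ if $\rho(x,X_j)\le R=2\sqrt{h\log n}$. Here *cells* are the sets of the given partition. If the cell of $x$ contains a sample point, the indices that are not near $x$ have total coefficient at most
$$\frac{n^{3/2}n^{-4}}{e^{-1}/(2\sqrt n)}=\frac{2e}{n^{2}}.$$

For two points at distance at most $R$, moving one of them within its cell increases their squared distance by at most $5h$. Together with the previous bound, this shows that the denominator of (1) varies by at most a constant factor on each occupied cell. The same is then true of $u_j=r_j/(Wu)_j$. For $j$ near $x$, we deduce that

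- $q_j(x)\le CQ_{ij}$ for every $X_i$ in the cell of $x$;
- $q_j(x)\le C\omega_j$, where $1/\omega_j$ is the number of sample points in the cell of $X_j$, because each of these points has coefficient at least $q_j(x)/C$.

Condition on the $X_i$, and split the sum over near indices into bias and noise. For $x$ in a cell $c$, we obtain
$$\mathbb E\big[|\hat\eta(x)-\eta(x)|\bigm|X_1,\dots,X_n\big]\le|\eta-g|(x)+LR+2e/n^2+\Phi_c .$$
Here $\Phi_c=1$ if $c$ is empty, and otherwise
$$\Phi_c=\min\Big\{1,\ C\min_{i:X_i\in c}\big[(Q|\eta-g|)_i+(Q\omega)_i^{1/2}\big]\Big\}.$$
Since $\langle\omega\rangle\le N/n$, the bound on column sums gives
$$\sum_c\mu(c)\Phi_c\le\sum_c|\mu(c)-n_c/n|+4C\langle|\eta-g|\rangle+2C\sqrt{N/n}.$$
The first sum on the right has expectation at most $\sqrt{N/n}$. Integrating over $x$ and taking expectations completes the proof. ∎

## References

C. Abraham, G. Biau and B. Cadre. On the kernel rule for function classification. *Annals of the Institute of Statistical Mathematics*, 2006.

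E. Bernton, P. Ghosal and M. Nutz. Entropic optimal transport: geometry and large deviations. *Duke Mathematical Journal*, 2022.

F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics*, 2006.

R. Coifman and S. Lafon. Diffusion maps. *Applied and Computational Harmonic Analysis*, 2006.

L. Devroye and T. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics*, 1980.

F. Ferraty and P. Vieu. *Nonparametric Functional Data Analysis*. Springer, 2006.

J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

L. Forzani, R. Fraiman and P. Llop. Consistent nonparametric regression for functional data under the Stone–Besicovitch conditions. *IEEE Transactions on Information Theory*, 2012.

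L. Györfi, V. Pestov, H. Walk and R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 2021.

S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss. Universal Bayes consistency in metric spaces. *Annals of Statistics*, 2021.

P. Knight, D. Ruiz and B. Uçar. A symmetry preserving algorithm for matrix scaling. *SIAM Journal on Matrix Analysis and Applications*, 2014.

B. Landa, R. Coifman and Y. Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM Journal on Mathematics of Data Science*, 2021.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

X. Mai and R. Couillet. A random matrix analysis and improvement of semi-supervised learning for large dimensional data. arXiv preprint, 2017.

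P. Milanfar. Symmetrizing smoothing filters. *SIAM Journal on Imaging Sciences*, 2013.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

D. Preiss. Gaussian measures and the density theorem. *Commentationes Mathematicae Universitatis Carolinae*, 1981.

M. Radovanović, A. Nanopoulos and M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, 2010.

I. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 1938.

R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 1964.

C. Spiegelman and J. Sacks. Consistent window estimation in nonparametric regression. *Annals of Statistics*, 1980.

C. Stone. Consistent nonparametric regression. *Annals of Statistics*, 1977.

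C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.
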